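# A Sublogarithmic Exponent for Learning Globally Optimal Dynamic Bayesian Networks from Short Time Series

Claude

*Autonomous unpublished manuscript*

*The globalMIT algorithm finds the best dynamic Bayesian network (DBN) under the Mutual Information Test (MIT) score by examining about $n^{p^*}$ parent sets. Here $n$ is the number of variables, and $p^*$ grows as the logarithm of the number $N$ of observations. We give a deterministic algorithm that finds an exact optimum in time $O(nN)+N^{o(N)}$ and polynomial space, for any fixed bound on the number of states. When $N=O(\log n)$, it lowers the exponent of $n$ from $p^*$ to $O(p^*/(\log p^*)^c)$ for every $c<1/2$. The variables need not have equally many states. We also show that extending this gain to slightly longer series would yield new algorithms for the $p$-XOR and CNF satisfiability problems.*

## 1 Introduction

A first-order Markov stationary DBN describes how each variable depends on a set of parent variables one time step earlier. The model is widely used for gene regulatory networks, where thousands of variables are observed at only a few time points. In the *search+score* approach, learning such a network means optimizing a score over all choices of parent sets.

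For static Bayesian networks this problem is NP-hard [Chi96]. Dojer [Doj06] observed that when acyclicity need not be checked, each variable can be treated separately, and the penalty in the MDL or BDe score limits the size of its parent set. Vinh, Chetty, Coppel and Wangikar [VCCW11] proved the corresponding result for the MIT score of de Campos [dC06]. If all variables have $k$ states, their globalMIT algorithm finds an optimal DBN by scoring $O(n^{p^*})$ parent sets, where $p^*=\log_kN+O(1)$. They later extended the method to higher-order networks [VCCW12]. Parent limits and pruning rules for related scores [Tia00, dCJ11, dCSCZ18] also leave a worst-case exponent of order $\log N$. For MDL and AIC, Koivisto [Koi06] gave evidence that no algorithm is polynomial in $n$ and $N$ jointly.

One improvement is elementary. The data contain at most $k^N$ different columns, so merging duplicates before running globalMIT gives time $O(nN)+N^{(1+o(1))N}$. However, once $N$ reaches $\log_kn$ there may be nothing to merge.

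In this work we prove that, for every $0<c<1/2$ and any fixed bound on the number of states, a globally optimal DBN can be found in time
$$O\!\left(nN+N^{N/(\log\log N)^c}\right).$$
For $N=O(\log n)$ the running time is $n^{O(\log N/(\log\log N)^c)}$, and this holds with no restriction on the numbers of states. We know of no earlier exact algorithm with exponent $o(\log N)$ for $N=\Theta(\log n)$. A better parent limit could not give this result, since optimal parent sets can have $p^*-O(1)$ members.

Our algorithm enumerates contingency tables instead of parent sets. The MIT penalty leaves few tables to consider, and the number of ways to realize a table can be recovered from tensor networks with $O(N\log N)$ binary wires. That such networks can be contracted in time subexponential in the number of wires is the discovery behind the refutations of the Exponential Time Hypothesis by OpenAI [Ope26] and Anthropic [Ant26]. That principle is theirs. We prove the variant we need, so none of our results depends on those preprints.

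The improvement is asymptotic, and we make no claim of practical speed. It also gives nothing when $N$ is much larger than $\log n$.

Section 2 expresses the MIT score in terms of contingency tables. Section 3 gives the algorithm and its complexity bound. Section 4 examines the worst case of globalMIT and the obstacles for longer series, and Section 5 concludes.

## 2 MIT Score as a Function of the Contingency Table

Let $\mathbf X=\{X_1,\dots,X_n\}$ be discrete variables, each with at least two states. The data consist of one or more time series. An *observation* is a pair of consecutive time points, and $N\ge3$ is the number of observations (written $N_e$ in [VCCW11]). Each variable has a *parent column*, listing its $N$ values at the earlier time points, and a *child column*, listing its $N$ values at the later ones. Logarithms are natural unless a base is shown.

Fix $\alpha\in(0,1)$, and let $\chi_{\alpha,l}$ be the $\alpha$-quantile of the chi-square distribution with $l$ degrees of freedom. Consider a child with $r_0$ states and child column $y$, whose parents have $r_1\ge\dots\ge r_p$ states and parent columns $x_1,\dots,x_p$. We call $\mathbf r=(r_0;r_1,\dots,r_p)$ the *profile*. Its penalty is
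$$g(\mathbf r)=\sum_{j=1}^p\chi_{\alpha,l_j},\qquad l_j=(r_0-1)(r_j-1)\,r_1\cdots r_{j-1}.$$

The *table* of $(x_1,\dots,x_p)$ is the array $C$ in which $C_{a,z}$ counts the observations $t$ with $y(t)=a$ and $(x_1(t),\dots,x_p(t))=z$. It has $r_0r_1\cdots r_p$ cells, with sum $N$. Writing $C_{\cdot,z}=\sum_aC_{a,z}$ and omitting empty cells, the local score is
$$s(C)=d(C)+g(\mathbf r),\qquad d(C)=2\sum_{a,z}C_{a,z}\log\frac{C_{\cdot,z}}{C_{a,z}}. \tag{1}$$
Thus $d(C)\ge0$ is $2N$ times the empirical entropy of the child given its parents. This is the score $d'_{MIT}+g_{MIT}$ of [VCCW11], and a DBN is optimal under MIT exactly when it minimizes the sum of its local scores.

**Proposition 1.** *There are constants $0<\kappa_1\le\kappa_2$, depending only on $\alpha$, such that the following hold with $q=r_1\cdots r_p$ and $Q=\lceil 8N\log N/\kappa_1\rceil$.*

*(i) $\kappa_1(r_0-1)(q-1)\le g(\mathbf r)\le\kappa_2(r_0-1)(q-1)$.*

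*(ii) Deleting a parent strictly decreases $g$.*

*(iii) Every nonempty optimal parent set satisfies $r_0q\le Q$.*

*Proof.* The ratios $\chi_{\alpha,l}/l$ are positive and tend to 1 by the law of large numbers, so they lie between two positive constants. The sum $\sum_jl_j$ telescopes to $(r_0-1)(q-1)$, which gives (i).

Deleting a parent removes a positive term and increases none of the remaining $l_j$. Since $\chi_{\alpha,l}$ increases with $l$, (ii) follows.

The empty set has score at most $2N\log N$, so an optimal set has $g(\mathbf r)\le2N\log N$. Now (iii) follows from (i) and $r_0q\le4(r_0-1)(q-1)$. □

When all variables have $k$ states, we write $g(p)$ for the penalty of $p$ parents. The exponent $p^*$ of [VCCW11, eq. (1.3)] is the least $p$ with $g(p)\ge2N\log k$. By part (i), $p^*=\log_kN+O(1)$ for fixed $k$.

## 3 Optimal Dynamic Bayesian Network Structure Learning by Counting Tables

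We retain two of the five assumptions of [VCCW11]. Both hold automatically in the setting above.

**Assumption 1.** *(acyclicity) Every choice of parent sets gives a valid network.*

**Assumption 2.** *(additivity) The score of a network is the sum of its local scores.*

We work on a word RAM. As in [VCCW11], evaluating and comparing scores (1) is taken to cost $N^{O(1)}$ time. All other arithmetic is exact and is charged according to bit length.

Call a profile *admissible* if $p\ge1$ and $r_0r_1\cdots r_p\le Q$. Let $\mathcal L(r)$ be the set of distinct parent columns of the variables with $r$ states, each stored with one variable that has it. Given a child column and lists $\mathcal L_j\subseteq\mathcal L(r_j)$, let $\#(C)$ be the number of tuples in $\mathcal L_1\times\dots\times\mathcal L_p$ with table $C$. A tuple may repeat a column.

**Algorithm 1** tableMIT: Optimal DBN with MIT

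1. Give every variable with more than $Q$ states the empty parent set, and set it aside. Radix sort the remaining parent columns and child columns, each tagged with its number of states.
2. For each distinct tagged child column:
   - (a) For every admissible profile, put $\mathcal L_j=\mathcal L(r_j)$ and compute $\#(C)$ for every table $C$ of that shape with sum $N$. Keep a table of least score among those with $\#(C)>0$.
   - (b) If no such table scores below the empty set, choose the empty set.
   - (c) Otherwise take the lists belonging to the kept table $C$. Repeatedly halve a list, retaining a half for which $\#(C)>0$, until all lists are singletons. Choose the set of variables stored with the remaining columns.
3. Give each variable the set chosen for its tagged child column.

**Theorem 1.** *Under assumptions 1 and 2, tableMIT returns a globally optimal DBN under the MIT score, whatever the numbers of states.*

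*Proof.* It suffices to treat one child. By Proposition 1(iii), the variables set aside have neither parents nor children in an optimal network.

Let $s^*$ be the optimal local score. Let $s^\circ$ be the least score found in step 2, including that of the empty set. A nonempty optimal parent set has an admissible profile, and its columns form a tuple counted in step 2(a). Hence $s^\circ\le s^*$.

The count $\#(C)$ is additive when a list is split, so step 2(c) ends with a tuple whose table is $C$. Removing repeated variables from this tuple leaves $d$ unchanged and, by Proposition 1(ii), does not increase $g$. The chosen set therefore has score at most $s^\circ$, and is optimal. □

### 3.1 Efficient Implementation of the Counting Step

We first recall Newton's interpolation formula. For vectors $\lambda,\mu$ of nonnegative integers, write $|\lambda|=\sum_i\lambda_i$, $\lambda!=\prod_i\lambda_i!$ and $\binom\theta\lambda=\prod_i\binom{\theta_i}{\lambda_i}$. For a polynomial $H(\theta)$ over $\mathbb Q$, put
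$$H_\lambda=\sum_{\mu\le\lambda}(-1)^{|\lambda-\mu|}\binom\lambda\mu H(\mu). \tag{2}$$

**Proposition 2.** *If a finite downward closed set $\Lambda$ contains all exponent vectors of $H$, then $H(\theta)=\sum_{\lambda\in\Lambda}H_\lambda\binom\theta\lambda$. If $H$ has total degree at most $|\lambda|$, its coefficient of $\theta^\lambda$ is $H_\lambda/\lambda!$.*

*Proof.* By triangularity, the polynomials $\binom\theta\lambda$ with $\lambda\in\Lambda$ span the same space as the monomials $\theta^\lambda$ with $\lambda\in\Lambda$. Formula (2) is the forward difference of order $\lambda$ at the origin. It sends $\binom\theta{\lambda'}$ to 1 if $\lambda'=\lambda$ and to 0 otherwise, which gives the expansion. Among the basis polynomials of degree at most $|\lambda|$, only $\binom\theta\lambda$ contains $\theta^\lambda$, with coefficient $1/\lambda!$. □

The next two propositions supply the contraction bound. The theorem of [Ope26], in the form quoted in [KKN26, Theorem A.1], concerns networks with $O(s)$ wires and degrees at most $\lceil s^{9/10}\rceil$. Our vertices are much wider than this. Bounds that allow wide vertices appear in [RC26], and [US26] presents the counting identity as a signed sum of products of small block sums, as in (4) below. We claim no novelty for the contraction method. The interpolation on the middle layers of the cube in Proposition 3 is the device used by Alman and Williams [AW17].

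Let $K\ge2$, $\Omega=\{0,1\}^K$ and $\Delta=\lceil\sqrt{2K\log K}\rceil$. For $a\in\Omega$, let $T_a$ be the $\Omega\times\Omega$ permutation matrix with ones at the positions $(u,u\oplus a)$.

**Proposition 3.** *In time $2^{O(K)}$ one can compute a rational matrix $B_a$ such that $\operatorname{rank}(T_a-B_a)\le2\cdot2^K/K$, and $(B_a)_{uv}=0$ whenever $u$ and $v$ differ in more than $\Delta$ coordinates.*

*Proof.* Let $S_a=\sum_{i:a_i=1}T_{e_i}$, where $e_i$ is the $i$th unit vector. The characters $u\mapsto(-1)^{z\cdot u}$, for $z\in\Omega$, form a common eigenbasis of $S_a$ and $T_a$. The respective eigenvalues are
$$\sigma(z)=\sum_{i:a_i=1}(-1)^{z_i}\qquad\text{and}\qquad(-1)^{(|a|-\sigma(z))/2}.$$

At most $\Delta+1$ integers $\sigma\in[-\Delta,\Delta]$ have the parity of $|a|$. Interpolate a polynomial $\pi$ of degree at most $\Delta$ with $\pi(\sigma)=(-1)^{(|a|-\sigma)/2}$ at these integers, and put $B_a=\pi(S_a)$.

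Each application of $S_a$ changes one coordinate, so $B_a$ has the required zeros. The matrix $T_a-B_a$ annihilates every character with $|\sigma(z)|\le\Delta$. By Hoeffding's inequality, the other characters form a fraction at most $2e^{-\Delta^2/(2K)}\le2/K$. □

**Proposition 4.** *Let $w\ge1$ and $M=w4^K$, and index $M$ signs $\xi_{u,v,h}\in\{\pm1\}$ by $\Omega\times\Omega\times\{1,\dots,w\}$. Suppose that $F_u$ depends only on the signs $\xi_{u,\cdot,\cdot}$, that $G_v$ depends only on the signs $\xi_{\cdot,v,\cdot}$, and that these functions are integer-valued and computable in time $M^{O(1)}$. Then*
$$Z=\sum_{\xi}\prod_{u\in\Omega}F_u(\xi)\prod_{v\in\Omega}G_v(\xi)$$
*can be computed deterministically in time $\exp O\big(M(\log K)^{5/2}/\sqrt K\big)$ and working space $M^{O(1)}$.*

*Proof.* For bounded $K$, direct summation meets the bound, so let $K$ be large.

*Step 1: separating the two ends of each wire.* Introduce a second sign vector $\zeta$ as the argument of the $G_v$. We say that $\xi_{u,v,h}$ is *located* at $u$ and that $\zeta_{u,v,h}$ is located at $v$. Let
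$$E(x)=\binom{(x+M)/2}{M},$$
a polynomial of degree $M$. The number of coordinates in which $\xi$ and $\zeta$ agree is $(\xi^\top\zeta+M)/2$. Hence $E(\xi^\top\zeta)$ is 1 if $\xi=\zeta$ and 0 otherwise.

Grouping the wires by $a=u\oplus v$ gives
$$\xi^\top\zeta=\sum_{a,h}\ \sum_{u,v}(T_a)_{uv}\,\xi_{u,u\oplus a,h}\,\zeta_{v\oplus a,v,h}.$$
Apply Proposition 3 to each of the $w2^K$ inner sums. We obtain $M\times M$ matrices $B$ and $R$ with $\xi^\top\zeta=\xi^\top(B+R)\zeta$. The matrix $B$ joins only signs whose locations are within Hamming distance $\Delta$, and $\rho=\operatorname{rank}R\le2M/K$. By Gaussian elimination, write $R=R_1^\top R_2$ with $R_1,R_2\in\mathbb Q^{\rho\times M}$.

*Step 2: interpolation.* Put $\ell=\lceil\frac12\log_2K\rceil$, $L=2^\ell$ and $J=\lfloor K/\ell\rfloor$. Choose disjoint sets $I_1,\dots,I_J$ of $\ell$ coordinates each. Define $B(\tau)$ by multiplying each entry of $B$ that joins locations $u$ and $v$ by
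$$\prod_{i:\ u|_{I_i}\ne v|_{I_i}}(1-\tau/i).$$
A nonzero entry receives at most $\Delta$ factors. Therefore
$$Z(\tau)=\sum_{\xi,\zeta}\prod_uF_u(\xi)\prod_vG_v(\zeta)\;E\big(\xi^\top(B(\tau)+R)\zeta\big)$$
is a polynomial of degree at most $\Delta M$, and $Z(0)=Z$.

Let $\nu=\lfloor\Delta M/J\rfloor$, and let $Z_{i,j}$ be the coefficient of $\varepsilon^j$ in $Z(i+\varepsilon)$. Since $J(\nu+1)>\Delta M$, Hermite interpolation recovers $Z(0)$ in polynomial time from the numbers $Z_{i,j}$ with $1\le i\le J$ and $0\le j\le\nu$.

*Step 3: computing one coefficient.* Fix $i$ and $j$. Partition $\Omega$ into $L$ blocks according to the coordinates in $I_i$. Each block $\beta$ owns the $2M/L$ signs located in it. Let $\xi_\beta$ and $\zeta_\beta$ be $\xi$ and $\zeta$ with all other signs replaced by zero, and put
$$U_\beta=\xi_\beta^\top B(i)\zeta_\beta,\qquad V_\beta=R_1\xi_\beta,\qquad W_\beta=R_2\zeta_\beta.$$
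Every entry of $B(i)$ that joins different blocks is zero. Consequently $\xi^\top(B(i+\varepsilon)+R)\zeta$ equals
$$\sum_\beta U_\beta+\Big(\sum_\beta V_\beta\Big)^{\!\top}\Big(\sum_\beta W_\beta\Big)+\xi^\top\big(B(i+\varepsilon)-B(i)\big)\zeta. \tag{3}$$

Regard $U,V,W,\xi,\zeta$ for the moment as independent indeterminates. Let $H$ be the coefficient of $\varepsilon^j$ in $E$ evaluated at (3). Then $H$ has two degree bounds:

- It has degree at most $2M$ in the $m_1=L(2\rho+1)$ indeterminates $U,V,W$.
- It has degree at most $2j\le2\nu$ in the $2M$ indeterminates $\xi,\zeta$, because the last term of (3) is divisible by $\varepsilon$.

The exponent vectors obeying these bounds form a downward closed set $\Lambda$ with
$$|\Lambda|=\binom{2M+m_1}{m_1}\binom{2M+2\nu}{2\nu}.$$

Let $\theta_\beta$ list $U_\beta,V_\beta,W_\beta$ and the signs owned by $\beta$, and let $\lambda_\beta$ be the matching part of $\lambda\in\Lambda$. Expand $H$ by Proposition 2 and substitute the actual values. Each $\theta_\beta$ depends only on the signs owned by $\beta$, so the sum over all signs factors:
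$$Z_{i,j}=\sum_{\lambda\in\Lambda}H_\lambda\prod_\beta\left(\sum_{\xi_\beta,\zeta_\beta}\binom{\theta_\beta}{\lambda_\beta}\prod_{u\in\beta}F_u(\xi_\beta)G_u(\zeta_\beta)\right). \tag{4}$$
Each inner sum has $2^{2M/L}$ terms. By (2), each $H_\lambda$ needs at most $|\Lambda|$ evaluations of $H$, and each evaluation is a polynomial-time calculation with polynomials in $\varepsilon$. Thus (4) takes $|\Lambda|\big(|\Lambda|+2^{2M/L}\big)M^{O(1)}$ operations.

*Step 4: cost.* We have $L=\Theta(\sqrt K)$ and $J=\Theta(K/\log K)$. Hence $m_1$ and $2\nu$ are at most $\delta M$ for some $\delta=\Theta((\log K)^{3/2}/\sqrt K)$, and $\delta\le1$ as $K$ is large. The bound $\binom xy\le(ex/y)^y$ now gives
$$\log|\Lambda|=O\big(\delta M\log(3e/\delta)\big)=O\big(M(\log K)^{5/2}/\sqrt K\big).$$
This also dominates $2M/L$ and, since $M\ge4^K$, it dominates $\log M$.

Finally, the entries of $R_1,R_2$ and the coefficients of $B(\tau)$ have a common denominator $D$ with $M^{O(1)}$ bits. Since $|\lambda|\le4M$, all terms in (2) and (4) have denominators dividing $(2D)^{5M}M!\,(4M)!$. Their absolute values are at most $2^{M^{O(1)}}$. All partial sums therefore have polynomial bit length, and accumulating them term by term uses polynomial space. □

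We now apply this to tables. Let $n_0$ be the larger of the numbers of distinct tagged parent columns and distinct tagged child columns after step 1. Then $n_0\le\min(n,Q^{N+1})$. Put $b=\lceil\sqrt{\log_2Q}\,\rceil$, and call a position $j\ge1$ of a profile *heavy* if $r_j>2^b$. Since $Q\le2^{b^2}$, an admissible profile has fewer than $b$ heavy positions.

**Proposition 5.** *Fix $0<c<1/2$. For an admissible profile with $h$ heavy positions and sorted lists $\mathcal L_j\subseteq\mathcal L(r_j)$, any count $\#(C)$ can be computed in time $n_0^{\,h}\exp O\big(N\log N/(\log\log N)^c\big)$ and working space $N^{O(1)}$.*

*Proof.* Take one indeterminate for each cell of the table, and define
$$\Phi(\theta)=\sum_{x_1\in\mathcal L_1,\dots,x_p\in\mathcal L_p}\ \prod_{t=1}^N\theta_{y(t),x_1(t),\dots,x_p(t)}.$$
This polynomial is homogeneous of degree $N$, and its coefficient of $\theta^C$ is $\#(C)$. By Proposition 2, it suffices to evaluate $\Phi(\mu)$ at the integer points $0\le\mu\le C$. There are $\prod_{a,z}(C_{a,z}+1)\le2^N$ of them.

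Fix $\mu$, and enumerate the at most $n_0^{\,h}$ choices of columns for the heavy positions. For each choice, we express the sum over the other columns in the form of Proposition 4.

Scan the other positions in order, closing a group as soon as the product of its $r_j$ exceeds $2^b$. Every group has at most $4^b$ joint states. Fewer than $b$ groups are closed, so there are at most $b$ groups in all. Let $P=2^K$ be the least power of two with $P\ge\max(b,4)$. Add empty groups, each with one joint state, so that the groups are indexed by $u\in\Omega$. Encode the joint states of each group by distinct words of $2b$ signs.

Split the observations into batches indexed by $v\in\Omega$, each of size at most $\lceil N/P\rceil$. Put $w=2b\lceil N/P\rceil$. Cut the signs $\xi_{u,v,\cdot}$ into slots of length $2b$, and assign one slot to each observation of batch $v$. That slot is to hold the joint state of group $u$ at that observation. Define:

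- $F_u=1$ if all assigned slots of group $u$ hold codewords, all its unassigned signs equal $+1$, and each column decoded from these slots lies in its list. Otherwise $F_u=0$.
- $G_v=\prod_{t\text{ in batch }v}\mu_{y(t),x_1(t),\dots,x_p(t)}$, using the fixed heavy columns and the values decoded from the slots of batch $v$. If an assigned slot holds no codeword, $G_v=0$.

The sign vectors with $\prod_uF_u=1$ correspond bijectively to the choices of the remaining columns. Hence $Z$ is the required sum.

Both kinds of function are computable in time $N^{O(1)}$, using binary search in the lists. Moreover,
$$N\le M=wP^2\le2bP(N+P)=O(N\log N),\qquad K=\Theta(\log\log N).$$
Since $(\log K)^{5/2}/\sqrt K=O(K^{-c})$, Proposition 4 gives the stated bound, which absorbs the factor $2^N$. □

### 3.2 Complexity bound

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $0<c<1/2$, and put $T(N)=N^{N/(\log\log N)^c}$. The algorithm tableMIT is deterministic and uses $O(nN)+N^{O(1)}$ space. Its worst-case running time is*

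*(a) $O(nN+T(N))$ if every variable has at most $k$ states, for any fixed $k$;*

*(b) $n^{O(\sqrt{\log N})}\cdot O(T(N))$ for arbitrary numbers of states.*

*In particular, if $N=O(\log n)$, the running time is $n^{O(\log N/(\log\log N)^c)}$. When all variables have $k$ states, this is $n^{O(p^*/(\log p^*)^c)}$ as $N\to\infty$.*

*Proof.* Sorting and writing the output take time $O(N(n+Q))$. Step 2 treats at most $n_0$ children.

An admissible profile has at most $\log_2Q$ positions, so each child has $\exp O(\log^2N)$ admissible profiles. For each profile, the number of tables is at most
$$\binom{N+Q}{N}\le\big(e(1+Q/N)\big)^N=\exp O(N\log\log N).$$
Step 2(c) needs at most $p\lceil\log_2n_0\rceil=N^{O(1)}$ further counts.

Apply Proposition 5 with an exponent $c'$ strictly between $c$ and $1/2$. The total cost of step 2 is then $O(n_0^{\,h+1}T(N))$, where $h$ is the largest number of heavy positions in a profile whose lists are nonempty. Since $h<b=O(\sqrt{\log N})$ and $n_0\le n$, this proves (b).

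In case (a) we have $n_0\le k^{N+1}$. If $2^b\ge k$, then $h=0$, and the gap between $c$ and $c'$ also absorbs the factor $n_0$. If $2^b<k$, then $N$ is bounded by a constant, and so is the cost of step 2.

Profiles and tables are generated one at a time, which gives the space bound. Finally, if $N\le A\log n$ for a constant $A$, then $T(N)\le n^{A\log N/(\log\log N)^c}$. Together with (b) and $p^*=\log_kN+O(1)$, this gives the last two claims. □

The following examples compare the bounds for fixed $k$ and an arbitrary constant $A>0$.

**Example 1:** Let $N=\lceil A\log n/\log\log n\rceil$. The bound for globalMIT is $n^{\Theta(\log\log n)}$, and merging duplicate columns lowers it to $O(nN)+n^{A+o(1)}$. Here $T(N)=n^{o(1)}$, so tableMIT takes time $O(nN)$, linear in the size of the data, for every $A$.

**Example 2:** Let $N=\lceil A\log n\rceil$. The bound for globalMIT is $n^{\Theta(\log\log n)}$, with or without merging. The bound for tableMIT is $n^{O(\log\log n/(\log\log\log n)^c)}$.

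The proofs use only three facts about the penalty: it depends on the profile alone, it is monotone, and it satisfies the lower bound in Proposition 1(i). After scaling and subtracting the penalty of the empty set, BIC and AIC have penalties $(r_0-1)(q-1)\log N$ and $2(r_0-1)(q-1)$. Theorems 1 and 2 therefore hold for these scores too. They also hold for networks of order $o$, as in [VCCW12], with $n$ replaced by $on$, since each variable then supplies $o$ parent columns.

## 4 Worst-Case Evaluation

This section shows that globalMIT really attains the exponent $p^*$ on short series, and it identifies obstacles to extending Theorem 2 to longer ones. Throughout, all variables have $k$ states, with $k\ge2$ fixed.

Let $\phi:\{0,1\}^p\to\{0,1\}$, and let $\mathcal A_1,\dots,\mathcal A_p$ be nonempty lists of vectors in $\{0,1\}^m$, possibly with repetitions. A *solution* is a choice of $x_j\in\mathcal A_j$ such that $\phi(x_1(t),\dots,x_p(t))=1$ for all $t\le m$.

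**Proposition 6.** *One can construct, in time polynomial in its size, a data set with $N=\Theta(k^p)+m$ observations, two special variables $X_0,Y$, and one variable per list entry, with the following property. If a solution exists, every optimal parent set of $Y$ consists of $X_0$ and $p$ variables forming a solution.*

*Proof.* Use the states $\mathbb Z_k$, and extend $\phi$ by zero to $\mathbb Z_k^p$. Define
$$f(z_0,z)=\begin{cases}\gamma+z_1+\dots+z_p \pmod k,&z_0=0,\\ \phi(z),&z_0\ne0.\end{cases}$$
For each $z$, at least one $\gamma\in\{0,1\}$ makes $f(0,z)\ne f(1,z)$. Fix a $\gamma$ that does so for at least half of all $z$.

Class $0$ consists of $X_0$, and class $j\ge1$ consists of the variables for $\mathcal A_j$. Every observation is a separate series of length two. The parent column of $Y$ is zero, as are all child columns except that of $Y$. Put $\kappa=\lceil\kappa_2k^3\rceil$. There are two kinds of observation:

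- For each $(z_0,z)\in\mathbb Z_k^{p+1}$ there are $\kappa$ *grid* observations. Every variable of class $j$ has parent value $z_j$, and $Y$ has child value $f(z_0,z)$.
- For each $t\le m$ there is one *test* observation. Here $X_0$ has parent value 1, the variable for $x\in\mathcal A_j$ has parent value $x(t)$, and $Y$ has child value 1.

A solution together with $X_0$ determines $Y$ through $f$ at every observation, so it has score $g(p+1)$.

Suppose a parent set misses some class $j$. Then at least $\kappa k^{p-1}$ disjoint pairs of grid observations agree on the parents and differ on $Y$. For $j\ge1$, take $z_0=0$ and pair $z_j=0$ with $z_j=1$. For $j=0$, pair $(0,z)$ with $(1,z)$ and use the choice of $\gamma$.

By (1), $d$ is $-2$ times the sum, over all observations, of the logarithm of the empirical conditional probability of the child value. The two probabilities in each pair have product at most $1/4$. Hence
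$$d\ge2\kappa k^{p-1}\log4>\kappa_2k^{p+2}>g(p+1),$$
and the set is not optimal.

An optimal set thus meets all $p+1$ classes and scores at most $g(p+1)$. By Proposition 1(ii), it has exactly $p+1$ members and $d=0$. Every configuration of its members occurs in the grid, so $d=0$ forces $Y=f$ at the test observations too. This says that the chosen vectors form a solution. □

**Theorem 3.**

*(a) There are arbitrarily large data sets, with $N=\Theta(\log n)$ and pairwise distinct parent columns, on which some variable has $p^*-O(1)$ parents in every optimal DBN and globalMIT scores $n^{(1-o(1))p^*}$ parent sets.*

*(b) Suppose an optimal DBN can be found in time $n^{o(p^*)}$ when $N=\Theta(\log n\log\log n)$. Then, given $p=\lceil\log_k\log A\rceil$ lists of $A$ vectors in $\mathbb F_2^{\,p\lceil\log_2A\rceil}$, one can decide in time $A^{o(p)}$ whether some choice of one vector per list sums to zero.*

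*(c) Let $\epsilon,\delta\in(0,1)$. Suppose an optimal DBN can be found in time $O(n^{1+(1-\epsilon)p^*})$ when $N\le(\log n)^{1+\delta}$. Then satisfiability of CNF formulas with $v$ variables and at most $v^{1+\delta/2}$ clauses, of any width, can be decided in time $2^{(1-\epsilon+o(1))v}$.*

*Proof.* For (a), apply Proposition 6 with $\phi\equiv1$, $m=k^p$ and $\mathcal A_j=\{0,1\}^m$. Then $n=p2^m+2$, $N=\Theta(m)$ and $p^*=p+O(1)$. The grid observations distinguish the classes and $Y$ from one another, and the test observations distinguish the columns within a class. Every optimal parent set of $Y$ has $p+1$ members. Before returning one, globalMIT scores all $\binom n{p+1}=n^{(1-o(1))p^*}$ sets of that size.

For (b) and (c), Proposition 6 lets us decide whether a solution exists by checking one optimal parent set of $Y$.

In (b), let $\phi$ be the indicator of even parity. Then $n=pA+2$, $N=\Theta(p\log A)=\Theta(\log n\log\log n)$ and $p^*=(1+o(1))p$. So $n^{o(p^*)}=A^{o(p)}$.

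In (c), we group the variables of the formula as in [PW10]. Repeat clauses until there are $m=\lceil v^{1+\delta/2}\rceil$, and put $p=\lceil\log_km\rceil$. Adding dummy variables if necessary, form $p$ groups of size $\lceil v/p\rceil$. For each assignment to group $j$, put into $\mathcal A_j$ the indicator vector of the clauses it satisfies. With $\phi=\mathrm{OR}$, solutions correspond to satisfying assignments.

Now $\log_2n=v/p+O(\log p)$, so $N=\Theta(m)\le(\log n)^{1+\delta}$ for large $v$. Also $p^*=p+O(1)$. Hence $n^{p^*}=2^{v+o(v)}$, while the construction takes time $2^{o(v)}$. □

To our knowledge, neither of the algorithms in the conclusions of (b) and (c) is known. In particular, the satisfiability bounds of [Ope26, Ant26] concern clauses of bounded width.

## 5 Conclusion

For a bounded number of states, the globally optimal DBN under MIT can be learned in time $O(nN)+N^{o(N)}$ and polynomial space. For series of length $O(\log n)$, this replaces the exponent $p^*$ of globalMIT by $o(p^*)$, although optimal parent sets can still have almost $p^*$ members. The exponent remains $o(\log N)$ when the numbers of states are unequal and unbounded. The same gain for series longer by a factor of $\log\log n$ would require a new algorithm for $p$-XOR. It remains open whether the term $N^{o(N)}$ can be lowered to $2^{O(N)}$, which would make the problem polynomial for $N=O(\log n)$.
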